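\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Saddle Trapping and a Curvature-Ratio Threshold for a
Preconditioned Three-Term Conjugate Gradient Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
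\maketitle

\begin{abstract}
Zhao's three-term conjugate-gradient framework for smoothed finite minimax problems is globally convergent to first order, and its directions lie within the angle $\arcsin(1/\vartheta)$ of the preconditioned negative gradient. We study how far this guarantee extends to second order. We assume $C^2$ components, the secant or Hessian-vector response, $\vartheta\ge4$, and an Armijo constant of at most $2/5$, so that all steps are unit steps. At a nondegenerate saddle, let $-\gamma<0<\lambda$ be the eigenvalues of the preconditioned Hessian adjacent to zero. If $\gamma/\lambda\le\vartheta$, the basin of the saddle has Lebesgue density zero there, under every prescribed restart schedule. This threshold is exact for the baseline branch and exact up to $2/\vartheta$ for the enhanced branch: beyond it, suitable periodic restarts can cause convergence to a strict local maximizer of the minimax objective from an open set of starts. Without restarts, saddles attracting open sets exist for every $\vartheta\ge4$, and they exist with $\gamma/\lambda\le(3+o(1))\vartheta$ as $\vartheta\to\infty$. In high dimension the basin can have density arbitrarily close to one. For suitable geometric schedules, trapping also survives continuation.
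\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}
\min_{x\in\R^n}f(x),\qquad f(x)=\max_{1\le i\le m}f_i(x),
\label{eq:problem}
\end{equation}
with smooth, possibly nonconvex components. Zhao \cite{Zhao} combines the hyperbolic smoothing of \eqref{eq:problem}, studied by Bagirov, Al Nuaimat and Sultanova \cite{Bagirov}, with a three-term direction related to those of Zhang, Zhou and Li \cite{ZZL} and Narushima, Yabe and Ford \cite{NYF}. The preconditioner is a global majorization metric, and a parameter $\vartheta>1$ regularizes the denominator of the direction. It is proved in \cite{Zhao} that the smoothed gradient tends to zero on compact sublevel sets, and that accumulation points under continuation are Clarke stationary.

For many gradient-type methods, such first-order statements can be strengthened at no algorithmic cost. Lee et al.\ \cite{Lee16,Lee19} proved that gradient descent and several related methods avoid strict saddles from almost every start. O'Neill and Wright \cite{OW} treated the heavy-ball method, and Dixit, G\"urb\"uzbalaban and Bajwa \cite{Dixit} treated accelerated methods with varying momentum. Mu\c{s}at and Boumal covered a stabilized Armijo search \cite{MB25} and non-autonomous iterations \cite{MB26}. The counterexamples in this line of work use an exceptional step size that collapses an open set \cite{SM,MB25}, or an objective that is not $C^2$ \cite{DD}. The avoidance theorems do not apply to the direction of \cite{Zhao}, because its coefficients are scale invariant and the iteration has no linearization at a critical point.

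One might still expect avoidance when $\vartheta$ is large, since each step is then a small relative perturbation of a majorization step. We show that avoidance depends instead on how $\vartheta$ compares with the \emph{curvature ratio}
\[
\kappa=\gamma/\lambda,
\]
where $-\gamma<0<\lambda$ are the eigenvalues of the preconditioned Hessian adjacent to zero. Call a nondegenerate saddle a \emph{trap} if it attracts all nearby starts in some open cone. Under Assumption~\ref{ass:main}, which includes $\vartheta\ge4$, we prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item If $\kappa\le\vartheta$, the basin has density zero at the saddle, in every dimension and under every prescribed restart schedule (Theorem~\ref{thm:escape}).
\item With suitable periodic restarts, traps exist for every $\kappa>\vartheta$ in the baseline branch and for every $\kappa\ge\vartheta+2/\vartheta$ in the enhanced branch. The limit is a strict local maximizer of $f$ (Theorem~\ref{thm:restart}).
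\item The algorithm as stated in \cite{Zhao}, with no added restarts, has traps for every $\vartheta\ge4$, already with $n=m=2$. For a given $\vartheta$, one problem works for all small smoothing parameters (Theorem~\ref{thm:trap}). For each $B>3$ and all large $\vartheta$, there are such traps with $\kappa\le B\vartheta$ (Theorem~\ref{thm:three}).
\item In high dimension, the basin of a trap can fill any prescribed fraction less than one of every small ball around it (Theorem~\ref{thm:random}). Warm-started continuation with suitable geometric schedules can converge to a strict saddle of $f$ from an open set (Theorem~\ref{thm:cont}).
\end{enumerate}

Without restarts, the normalized curvature response sustains an oscillation along a direction of large positive curvature. This oscillation modulates the momentum coefficient along the direction of negative curvature and stabilizes that direction. The effect is analogous to Kapitza's inverted pendulum \cite{Kapitza}, with the vibration generated by the algorithm itself. Building counterexamples from periodic or self-similar iterates goes back to Powell \cite{Powell}; see also Dai \cite{Dai}. Their examples concern failure of first-order convergence. Here first-order convergence holds, and the periodic pattern must attract an open set.

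Sections~\ref{sec:setup} and \ref{sec:model} describe the iteration and its local model. Section~\ref{sec:escape} proves escape, and Section~\ref{sec:restart} proves sharpness. Section~\ref{sec:plain} constructs traps without restarts, and Section~\ref{sec:random} treats random starts and continuation.

\section{The three-term iteration and its saddle points}
\label{sec:setup}

Let $\nabla f_i$ be $L_i$-Lipschitz and put $\bar L=\sum_iL_i$. For $z=(x,t)\in\R^{n+1}$ and $\tau,\delta>0$, the smoothed objective and the metric of \cite{Zhao} are
\begin{gather*}
\Phi_\tau(z)=t+\sum_{i=1}^m\phi_\tau(f_i(x)-t),\qquad
\phi_\tau(r)=\tfrac12\bigl(r+\sqrt{r^2+\tau^2}\bigr),\\
P(z)=\delta I+\bar L\diag(I_n,0)+\frac12\sum_{i=1}^m
\frac{j_ij_i^T}{\sqrt{(f_i(x)-t)^2+\tau^2}},\qquad
j_i=\begin{pmatrix}\nabla f_i(x)\\-1\end{pmatrix}.
\end{gather*}
At iteration $k$, write $g=g_k=\nabla\Phi_\tau(z_k)$, $P=P(z_k)$ and $s=s_{k-1}=z_k-z_{k-1}$. Given a curvature response $b$, the direction is
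\begin{equation}
d_k=-P^{-1}g+\Bigl[\frac{g^TP^{-1}b}{\cD}-\mu\frac{g^Ts}{s^TPs}\Bigr]s-\frac{g^Ts}{\cD}P^{-1}b,
\label{eq:dir}
\end{equation}
where
\[
\chi=\frac{s^Tb}{\sqrt{s^TPs\;b^TP^{-1}b}},\qquad
\cD=(\vartheta+\chi)\sqrt{s^TPs\;b^TP^{-1}b}.
\]
We take $\mu=\xi\mu^\star$ with a fixed $\xi\in[0,1]$, where $\mu^\star$ is the energy-budget parameter of \cite[Theorem 5.2]{Zhao}. Simplifying that formula gives
\begin{equation}
\mu=\bar\mu\Bigl(\frac{1+\vartheta\chi}{\vartheta+\chi}\Bigr)^2\le\bar\mu,\qquad
\bar\mu=\xi(\sqrt\Gamma-1),\qquad \Gamma=\frac{\vartheta^2}{\vartheta^2-1}.
\label{eq:mu}
\end{equation}
The baseline branch is $\xi=0$, and the default enhanced branch is $\xi=1$. The step length is found by Armijo backtracking from $1$, with constant $c_1$.

A \emph{restart} uses $d_k=-P^{-1}g$. It occurs at $k=0$ and whenever $s$ or $b$ vanishes. We call this algorithm \emph{plain}. A \emph{restart schedule} is a set of further restart indices, fixed in advance. Except under continuation, the stopping tolerance is zero, and a terminated sequence is extended as a constant.

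\begin{assumption}[Standing hypotheses]
\label{ass:main}
The components are $C^2$ with Lipschitz gradients. The response is $b=g_k-g_{k-1}$ or $b=\nabla^2\Phi_\tau(z_k)s$. Moreover, $\vartheta\ge4$ and $0<c_1\le2/5$.
\end{assumption}

This assumption is in force throughout, and $\delta>0$ and $\xi\in[0,1]$ are arbitrary but fixed. Convexity of $(1-r)^{-1/2}$ on $[0,1/16]$ gives
\begin{equation}
\bar\mu\le0.53\,\vartheta^{-2}.
\label{eq:mubar}
\end{equation}

We use three facts from \cite[Theorems 3.2, 4.3, 6.1 and Corollary 5.3]{Zhao}. First, for any positive definite $P$ and nonzero $s,b$,
\begin{equation}
-g^Td_k\ge g^TP^{-1}g,\qquad d_k^TPd_k\le\Gamma\,g^TP^{-1}g.
\label{eq:source}
\end{equation}
These inequalities also hold at restarts. They bound the $P$-angle between $d_k$ and $-P^{-1}g$ by $\arcsin(1/\vartheta)$. Second, every step length up to $2(1-c_1)/\Gamma$ passes the Armijo test. Hence $z_{k+1}=z_k+d_k$ always, and $\Phi_\tau(z_k)$ is nonincreasing. Third, $\nabla^2\Phi_\tau\preceq P$. Since $0<\phi_\tau'<1$ and $\phi_\tau''>0$, we also have $\nabla^2\Phi_\tau\succeq-\bar L\diag(I_n,0)\succeq-P$.

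By a \emph{saddle} we mean a critical point $z^\star$ of $\Phi_\tau$ whose Hessian is nonsingular and has a negative eigenvalue. Its \emph{relative eigenvalues} are those of $P(z^\star)^{-1}\nabla^2\Phi_\tau(z^\star)$. They lie in $[-1,1]$, and at least one is positive because $\partial_t^2\Phi_\tau>0$. Let $\lambda$ be the smallest positive one and $-\gamma$ the negative one closest to zero. Set
\[
\boxed{\kappa(z^\star)=\gamma/\lambda.}
\]
The \emph{basin} $\mathcal S$ is the Borel set of starts $z_0$ for which $z_k\to z^\star$. Write
\[
\operatorname{dens}(r)=\frac{\operatorname{vol}\{z\in\mathcal S:\norm{z-z^\star}\le r\}}{\operatorname{vol}\{z:\norm{z-z^\star}\le r\}}.
\]
The saddle is a \emph{trap} if, for some nonempty open cone $\mathcal C$, the iterates converge to it R-linearly from every start in $z^\star+\mathcal C$ close enough to $z^\star$. In that case $\liminf_{r\downarrow0}\operatorname{dens}(r)>0$.

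All our examples come from one family. The function
\[
\psi(r)=\tfrac12r^2-2\sqrt{1+r^2}+2
\]
is analytic and coercive, with $\psi(0)=\psi'(0)=0$, $\psi''(0)=-1$ and $|\psi''|\le1$.

\begin{lemma}[Two-component instances]
\label{lem:family}
Let $Q\in C^2(\R^n)$ be coercive, with $Q(0)=0$, $\nabla Q(0)=0$ and $\norm{\nabla^2Q}\le1$. For $L,R>0$, take
\begin{equation}
f_1=LQ,\qquad f_2=-2R,\qquad\bar L=L.
\label{eq:family}
\end{equation}
Then $\Phi_\tau$ has compact sublevel sets, and $z^\star=(0,-R)$ is critical for every $\tau$. With $\omega=\sqrt{R^2+\tau^2}$, its relative eigenvalues are those of $\Lambda\nabla^2Q(0)$ together with $\lambda_t$, where
\begin{equation}
\Lambda=\frac{L}{L+\delta}\cdot\frac{\omega+R}{2\omega},\qquad
\lambda_t=\frac{\tau^2}{\omega^2(1+\delta\omega)}.
\label{eq:spectrum}
\end{equation}
\end{lemma}

\begin{proof}
Compactness follows from $\Phi_\tau\ge\max\{f_1,\,t,\,f_1+f_2-t\}$. At $z^\star$ the residuals $f_i-t$ are $\pm R$, and $\phi_\tau'(R)+\phi_\tau'(-R)=1$. Thus the gradient vanishes, and
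\[
\nabla^2\Phi_\tau(z^\star)=\diag\bigl(\phi_\tau'(R)L\nabla^2Q(0),\,\tau^2/\omega^3\bigr),\qquad
P(z^\star)=\diag\bigl((L+\delta)I_n,\,\delta+1/\omega\bigr).\qedhere
\]
\end{proof}

Near the origin $f=LQ$, so the negative curvature belongs to the original problem. The small positive eigenvalue $\lambda_t$ is supplied by the auxiliary variable $t$.

\section{The local homogeneous model}
\label{sec:model}

Formula \eqref{eq:dir} is invariant under linear changes of variables when $P$ is transformed as a quadratic form. At a saddle, choose coordinates in which $z^\star=0$, $P(z^\star)=I$, and the Hessian is the diagonal matrix $H$ of relative eigenvalues. A \emph{state} is a pair $(p,s)$, where $p=-g$. Freezing the metric and the Hessian gives the map
\begin{equation}
\boxed{G_H(p,s)=(p-Hd,\,d),\qquad
d=p+\frac{(p^Tu)v-(p^Tv)u}{\vartheta+\chi}+\mu(p^Tu)u,}
\label{eq:model}
\end{equation}
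where $u=s/\norm s$, $v=Hs/\norm{Hs}$ and $\chi=u^Tv$. A restart replaces $d$ by $p$. The \emph{model orbit} of $p_0$ begins with a restart and then follows the schedule.

The map $G_H$ is smooth and positively homogeneous on $\{Hs\ne0\}$, even for singular $H$. It commutes with every orthogonal map that commutes with $H$. By \eqref{eq:source},
\begin{equation}
p^Td\ge\norm p^2,\qquad\norm p\le\norm d\le\sqrt\Gamma\norm p.
\label{eq:cone}
\end{equation}
For nonsingular $H$ with $\norm H\le1$, the model objective $q(p)=\frac12p^TH^{-1}p$ therefore satisfies
\begin{equation}
q(p-Hd)=q(p)-p^Td+\tfrac12d^THd\le q(p)-\tfrac25\norm p^2.
\label{eq:decrease}
\end{equation}

Let $\pi_k$ and $\sigma_k$ be the components of $p_k$ and $d_k$ along a unit eigenvector of $H$ with eigenvalue $\nu$. Then \eqref{eq:model} gives exactly
\begin{equation}
\sigma_k=\pi_k+\beta_k\sigma_{k-1},\qquad\pi_{k+1}=\pi_k-\nu\sigma_k.
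\label{eq:mode}
\end{equation}
Here $\beta_k=0$ at a restart, and otherwise
\begin{equation}
\beta_k=A+\nu E,\qquad
A=\frac1{\norm s}\Bigl(\mu\,p^Tu-\frac{p^Tv}{\vartheta+\chi}\Bigr),\qquad
E=\frac{p^Tu}{(\vartheta+\chi)\norm{Hs}}.
\label{eq:beta}
\end{equation}
On an orbit where this component vanishes, reflection symmetry splits off the following diagonal block of the Jacobian, acting on $(\pi_k,\sigma_{k-1})$:
\[
T(\nu,\beta_k)=\begin{pmatrix}1-\nu&-\nu\beta_k\\1&\beta_k\end{pmatrix}.
\]
Recall that a real $2\times2$ matrix has spectral radius below one if and only if $|\det|<1$ and $1\pm\tr+\det>0$.

\begin{lemma}[Consistency of the model]
\label{lem:consistency}
Let $H$ be symmetric, possibly singular, and let $\cK$ be a compact set of states with $Hs\ne0$. For each $\epsilon>0$ there is $\eta>0$ with the following property. Suppose that $\norm{\nabla^2\Phi_\tau-H}\le\eta$ and $\norm{P-I}\le\eta$ on a convex set containing $z_{k-1},z_k,z_{k+1}$. If $(p_k,s_{k-1})\in r\cK$ for some $r>0$, then
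\[
\norm{(p_{k+1},s_k)-G_H(p_k,s_{k-1})}\le\epsilon r.
\]
The corresponding estimate for a restart holds with no condition on $s$.
\end{lemma}

\begin{proof}
We have $b=H's_{k-1}$ and $p_{k+1}=p_k-H''d_k$, where $H'$ and $H''$ are Hessians or averaged Hessians, and so are within $\eta$ of $H$. Formula \eqref{eq:dir} is positively homogeneous in $(g,s,b)$. It is continuous in $(g,s,b,P)$ where $s,b\ne0$. Uniform continuity on compact sets gives the estimate.
\end{proof}

In particular, let $H$ be the matrix of a saddle and start the algorithm at $-rH^{-1}p_0$. On any finite time interval on which the model orbit of $p_0$ is defined, the true states divided by $r$ tend to the model states as $r\downarrow0$. The convergence is locally uniform in $p_0$.

\begin{lemma}[Capture by an invariant cone]
\label{lem:capture}
Let $H$ be the matrix of a saddle. For the plain algorithm put $N=1$ and $F=G_H$. For restarts at the multiples of $N$, let $F$ be one cycle of $N$ model steps, beginning with the restart. Suppose that $\cU$ is an open cone of states such that, on $\overline\cU\setminus\{0\}$, we have $q(p)>0$ and $F$ is defined with values in $\cU$.

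If the model orbit of $p_0$ lies in $\cU$ at a positive multiple of $N$, then the algorithm converges R-linearly to the saddle from $-rH^{-1}p$, for all $p$ near $p_0$ and all small $r>0$. In particular, the saddle is a trap.
\end{lemma}

\begin{proof}
On $\overline\cU$, the function $q$ is comparable to $\norm{(p,s)}^2$. Hence $\Sigma=\overline\cU\cap\{q=1\}$ is compact. By \eqref{eq:decrease}, $F(\Sigma)$ is a compact subset of the open set $\cU\cap\{q<\bar q\}$ for some $\bar q<1$.

Near the saddle, a point is determined by its gradient, and its distance to the saddle is comparable to the gradient norm. By Lemma~\ref{lem:consistency}, $N$ true steps therefore map $r\Sigma$ into $\cU\cap\{q<\bar qr^2\}$ for all small $r$. Induction gives R-linear convergence from every small state in $\cU$. The stated starts reach such a state, by the observation preceding the lemma.
\end{proof}

A compact invariant set $\cA$ of a continuous map is \emph{asymptotically stable} if orbits starting near it stay near it and converge to it. Its domain of attraction is then open. The next fact is standard.

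\begin{lemma}[Inward neighborhoods]
\label{lem:inward}
If $\cA$ is asymptotically stable for a continuous map $F$ on a manifold, then it has arbitrarily small, relatively compact open neighborhoods $U$ with $F(\overline U)\subset U$. All high iterates of $F$ map any given compact subset of the domain of attraction into $U$.
\end{lemma}

\begin{proof}
Stability and compactness make the attraction uniform on compact sets. Thus
\[
\mathcal V(\mathsf x)=\sup_{k\ge0}\,(2-2^{-k})\operatorname{dist}(F^k\mathsf x,\cA)
\]
is continuous near $\cA$, dominates the distance to $\cA$, and vanishes on $\cA$. Off $\cA$ it decreases strictly under $F$. Take a small strict sublevel set of $\mathcal V$.
\end{proof}

\section{Escape below the threshold}
\label{sec:escape}

\begin{lemma}[Momentum bound]
\label{lem:beta}
Let $H$ be the matrix of a saddle with $\gamma\le\vartheta\lambda$. On every model orbit, the coefficients in \eqref{eq:mode} for $\nu=-\gamma$ satisfy $|\beta_k|\le1$.
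\end{lemma}

\begin{proof}
Consider a step that is not a restart, and put
\[
\ell=\norm{Hu}\le1,\qquad\varrho=\gamma/\ell,\qquad\varrho'=\varrho-\mu(\vartheta+\chi).
\]
By \eqref{eq:mubar}, $\varrho-\frac16\le\varrho'\le\varrho$. The first inequality of \eqref{eq:cone}, applied to the preceding step, says that $\norm{p_{k-1}-s/2}\le\norm s/2$. Since $p_k=p_{k-1}-Hs$, the vector $p_k/\norm s$ lies within $1/2$ of $u/2-\ell v$. By \eqref{eq:beta},
\begin{equation}
-(\vartheta+\chi)\beta_k=\frac{p_k^T(v+\varrho'u)}{\norm s}
=\frac{\varrho'+\chi}2-\ell(1+\varrho'\chi)+\epsilon_k,
\label{eq:betasplit}
\end{equation}
where
\[
2|\epsilon_k|\le\norm{v+\varrho'u}=\sqrt{(\varrho'+\chi)^2+1-\chi^2}.
\]

\emph{Upper bound.} We have $\norm{v+\varrho'u}-\varrho'\le1+|\varrho'|-\varrho'\le\frac43$ and $-\frac16\le\ell\varrho'\le1$. Hence $(\vartheta+\chi)\beta_k$ is at most $\frac23+2$ if $\chi\ge0$, and at most $\frac76+\frac76$ if $\chi<0$. Both numbers are below $3\le\vartheta+\chi$, so $\beta_k\le1$.

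\emph{Lower bound.} No eigenvalue of $H$ lies in $(-\gamma,\gamma/\vartheta)$. Thus $H(H+\gamma I)$ and $(H+\gamma I)(\vartheta H-\gamma I)$ are positive semidefinite. Evaluating their quadratic forms at $u$ and dividing by $\ell^2$ gives
\begin{equation}
1+\varrho\chi\ge0,\qquad
(\vartheta-\varrho)(1+\varrho)\ge(\vartheta-1)\varrho(1-\chi).
\label{eq:gap}
\end{equation}
The first inequality gives $1+\varrho'\chi\ge0$ when $\chi\le0$. For $\chi>0$ the same conclusion follows from $\varrho'\ge-\frac16$.

The second inequality gives $\vartheta-\varrho\ge1-\chi$ when $\varrho\ge1$, and this is immediate when $\varrho<1$. Consequently $2\vartheta+\chi-\varrho>0$, and
\[
(2\vartheta+\chi-\varrho)^2-(\varrho+\chi)^2=4(\vartheta+\chi)(\vartheta-\varrho)\ge1-\chi^2.
\]
It follows that
\[
\varrho+\chi+\sqrt{(\varrho+\chi)^2+1-\chi^2}\le2(\vartheta+\chi).
\]
The left side is nondecreasing in $\varrho$, so the bound also holds with $\varrho'$. Substitution in \eqref{eq:betasplit} yields $-\beta_k\le1$.
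\end{proof}

\begin{theorem}[Escape criterion]
\label{thm:escape}
Under Assumption~\ref{ass:main}, for every saddle $z^\star$ and every restart schedule,
\[
\boxed{\kappa(z^\star)\le\vartheta\quad\Longrightarrow\quad\lim_{r\downarrow0}\operatorname{dens}(r)=0.}
\]
\end{theorem}

\begin{proof}
Consider \eqref{eq:mode} with $\nu=-\gamma$, $\pi_0\ne0$ and $\sigma_{-1}=0$. We use $\mathcal E_k=\pi_k^2-\gamma\sigma_{k-1}^2$, a multiple of the usual heavy-ball energy (cf.\ \cite{ZK}). Since $(\sigma_k-\pi_k)^2=\beta_k^2\sigma_{k-1}^2$, Lemma~\ref{lem:beta} gives
\[
\mathcal E_{k+1}-\mathcal E_k
=\gamma\bigl[\pi_k^2+\gamma\sigma_k^2+(1-\beta_k^2)\sigma_{k-1}^2\bigr]\ge\gamma\mathcal E_k.
\]
Hence $\pi_k^2\ge(1+\gamma)^k\pi_0^2$. By \eqref{eq:cone}, the model orbit is defined for all $k$. By \eqref{eq:decrease}, $q(p_k)<0$ for some $k$.

For this $k$ and the start $-rH^{-1}p_0$, Lemma~\ref{lem:consistency} gives
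\[
\Phi_\tau(z_k)-\Phi_\tau(z^\star)=r^2\bigl(q(p_k)+o(1)\bigr)<0
\]
for all small $r$. Monotonicity then excludes convergence to $z^\star$. Thus every vector $\zeta$ outside one hyperplane satisfies $z^\star+r\zeta\notin\mathcal S$ for all small $r>0$. Dominated convergence on the unit ball finishes the proof.
\end{proof}

\begin{remark}[Role of the conjugate terms]
If every step is a restart, then $\beta_k=0$, and the proof works with no condition on $\kappa$. The traps below are therefore caused by the two conjugate terms of \eqref{eq:dir}.
\end{remark}

\section{Sharpness of the threshold under periodic restarts}
\label{sec:restart}

\begin{theorem}[Convergence to a local maximizer]
\label{thm:restart}
Let Assumption~\ref{ass:main} hold, let $\tau>0$, and let
\[
\boxed{\kappa>\vartheta+2\bar\mu(\vartheta+1).}
\]
For every sufficiently large even $N$, there are $L,R>0$ such that the univariate problem $f=\max\{L\psi,-2R\}$ has a trap $(0,-R)$ with curvature ratio $\kappa$ for the algorithm restarted every $N$ steps. The point $x=0$ is a strict local maximizer of $f$.
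\end{theorem}

The right side equals $\vartheta$ when $\xi=0$. By \eqref{eq:mubar}, it is always less than $\vartheta+2/\vartheta$.

\begin{proof}
By Lemma~\ref{lem:family}, we can realize $H=\diag(\lambda,-\kappa\lambda)$ for every small $\lambda>0$: choose $R$ so that $\lambda_t=\lambda$, and then $L$ so that $\Lambda=\kappa\lambda$. The hypothesis says that
\[
B:=\frac1{1+\bar\mu}\Bigl(\frac{1+\kappa}{1+\vartheta}-\bar\mu\Bigr)>1.
\]

Fix $N$ and follow one cycle from $p_0=(1,0)$. The orbit stays on the first axis, where $\chi=1$ and $\mu=\bar\mu$. Up to errors $O(\lambda)$, the first step has length $1$ and the others have length $1+\bar\mu$. To the same accuracy, \eqref{eq:beta} gives, for the second coordinate, $\beta_1=-(1+\bar\mu)B$ and $\beta_k=-B$ for $2\le k<N$. Solving \eqref{eq:mode} with these coefficients and $\pi_0=1$, we get $\sigma_0=1$ and
\[
\sigma_k=\frac1{1+B}+\Bigl(1+\bar\mu-\frac1{1+B}\Bigr)(-B)^k+O(\lambda),\qquad1\le k<N.
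\]
Let $S_N$ be the limit of $\sum_{k<N}\sigma_k$ as $\lambda\downarrow0$. Since $B>1$, we have $S_N/N\to-\infty$ along even $N$.

A cycle depends only on $p$, so it induces a smooth map on the slope of $p$ near slope zero. Zero is a fixed point, with derivative
\[
1+\lambda\bigl(\kappa S_N+N+(N-1)\bar\mu\bigr)+O(\lambda^2).
\]
For large even $N$, and then small $\lambda$, this number lies in $(0,1)$. For small $\epsilon>0$, the cone
\[
\cU=\{(p,s):\ |p^{(2)}|<\epsilon p^{(1)},\ \norm s<2p^{(1)}\}
\]
therefore satisfies the hypotheses of Lemma~\ref{lem:capture}. The orbit of $(1,0)$ lies in $\cU$ at time $N$.
\end{proof}

\section{Trapping without restarts}
\label{sec:plain}

From now on the algorithm is plain. We split vectors as $p=(p^{\rm s},p^+,p^-)\in\R^{n_0}\times\R\times\R$. The slow block $p^{\rm s}$ belongs to small positive eigenvalues, $p^+$ to an eigenvalue near one, and $p^-$ to the negative eigenvalue.

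\subsection{A stable oscillation of period four}

Put $a=1/\vartheta\le1/4$. For $H_\star=\diag(0_{n_0},1,-\gamma_0)$, the map $G_{H_\star}$ leaves $p^{\rm s}$ unchanged. It therefore acts on the \emph{slice} $\norm{p^{\rm s}}=1$.

\begin{proposition}[Attractor of the limiting model]
\label{prop:four}
There is $\gamma_0\in(0,1)$, depending only on $\vartheta$ and $\xi$, such that for every $n_0\ge1$ the map $G_{H_\star}$ has a compact asymptotically stable set $\cA$ in the slice. For each unit $e\in\R^{n_0}$, its domain of attraction contains the state obtained by a restart from $p=(e,a/4,0)$, and the two states
\begin{equation}
\mathsf x_\pm(e)=\bigl((e,\mp a,0),\ ((1+\bar\mu a^2)e,\pm a,0)\bigr).
\label{eq:entry}
\end{equation}
On $\cA$ we have $p^-=0$ and $0.75a\le|p^+|\le a$. For $n_0=1$ the set $\cA$ is finite.
\end{proposition}

\begin{proof}
\emph{Step 1: the planar map.} Let $p=(e,y,0)$ and $u=(e\cos\theta,\sin\theta,0)$, with $0<\theta<\pi/2$. Write $S=\sin\theta$ and $C=\cos\theta$. Then $v=(0,1,0)$ and $\chi=S$. Set
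\[
\varpi=\frac{aC}{1+aS},\qquad\rho=\frac{a+S}{1+aS},\qquad\mu=\bar\mu\rho^2,\qquad
w=C+yS,\qquad h=\varpi+\mu wS.
\]
Formula \eqref{eq:model} gives $d=(Xe,Z,0)$, where
\begin{equation}
X=1-\varpi y+\mu wC,\qquad Z=y+h.
\label{eq:planar}
\end{equation}
When $X>0$, the step is thus $(y,\theta)\mapsto(-h,\arctan(Z/X))$. These formulas extend smoothly to $\theta=0$. Negative angles are handled by the symmetry $(y,\theta)\mapsto(-y,-\theta)$.

On $\Omega=[-a,a]\times[0,2a]$ we have $a\le\rho\le a+\theta\le3a$ and $0\le\rho'\le1$, where primes denote derivatives in $\theta$. Hence, by \eqref{eq:mubar},
\[
\mu\le0.3a^2\le0.019,\qquad0\le\mu'\le0.05,\qquad
-\varpi'=\frac{a\rho}{1+aS}\in\bigl[\tfrac89a\rho,\,a\rho\bigr].
\]
Both $w$ and $(wS)'=\cos2\theta+y\sin2\theta$ lie in $(0,1.04]$, so
\[
0\le(\mu wS)'\le1.04\,\bar\mu\rho(2S+\rho)\le\tfrac14a\rho.
\]
Therefore $0.6a^2\le-h'\le a(a+\theta)$. Since $h(y,0)=a$, integration gives
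\begin{equation}
0.75a\le a-4a^3\le a-a^2\theta-\tfrac12a\theta^2\le h\le a-0.6a^2\theta\qquad\text{on }\Omega.
\label{eq:h}
\end{equation}

\emph{Step 2: an invariant box.} Start in $\mathcal B=[0,a]\times[0,a/3]$, and label the next two steps by $1$ and $2$. By \eqref{eq:h}, $h_1\ge a-0.39a^3\ge0.975a$. Also $0<X_1\le1.02$, so the new angle is at least $\arctan(0.955a)\ge0.9a$.

The vector $(X_1,Z_1)$ is the sum of $(1-\varpi y,\,y+\varpi)$ and a nonnegative multiple of $(C,S)$. The first has angle $\arctan y+\arctan\varpi\le2a$, and the second has angle $\theta\le a/3$. Thus the new angle is at most $2a$, and the new state lies in $\Omega$.

A second use of \eqref{eq:h} gives $a-4a^3\le h_2\le a-0.54a^3$. Hence
\[
-4a^3\le Z_2=h_2-h_1\le-0.15a^3,\qquad X_2\ge1.
\]
Two steps followed by the symmetry therefore map $\mathcal B$ into $[0.75a,a]\times(0,4a^3]\subset\mathcal B$.

\emph{Step 3: contraction.} On $\Omega$ we have $|\partial_yh|=\mu S^2\le0.01$ and $|h'|\le0.19$. Write $(X,Z)^T=M(\theta)(1,y)^T$, where
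\[
M=\begin{pmatrix}1&-\varpi\\\varpi&1\end{pmatrix}+\mu\begin{pmatrix}C\\S\end{pmatrix}\begin{pmatrix}C&S\end{pmatrix}.
\]
By \eqref{eq:cone}, $\norm M\le1.04$ and $\norm{(X,Z)}\ge\norm{(1,y)}$. Moreover $\norm{M'}\le|\varpi'|+\mu'+\mu\le0.26$. The derivatives of the new angle in $y$ and $\theta$ are thus bounded by $1.04$ and $0.26$.

Each step is consequently $\frac23$-Lipschitz on $\Omega$ in the norm $\max\{3|y|,|\theta|\}$. The map of Step 2 has a unique fixed point, and this point attracts all of $\mathcal B$. It gives an orbit of period four, on which $H_\star s\ne0$. The restart in the statement produces the planar state $(0,\arctan(a/4))\in\mathcal B$. The state $\mathsf x_+(e)$ is the image of the corner $(0,0)$, and $\mathsf x_-(e)$ is its reflection. All three are attracted to the periodic orbit.

\emph{Step 4: the negative eigenvalue.} Evaluate \eqref{eq:beta} on the periodic orbit. There $\norm s\ge1$, $p^Tu=w$ and $p^Tv=y$, so
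\[
|A_1|,|A_2|\le1.32a^2<\tfrac1{12}.
\]
At step 1, we have $y>0$, $\theta\le1/16$ and $\norm{H_\star s}=|Z_2|\le4a^3$. At step 2, we have $y<0$ and $\norm{H_\star s}=Z_1=h_1+h_2\ge1.7a$. Consequently
\[
A_2>0,\qquad E_1\ge\frac{\cos(1/16)}{4a^2(1+1/64)}\ge3.9,\qquad0<E_2\le0.6.
\]
These coefficients do not depend on the negative eigenvalue $-\gamma$.

With $\beta_i=A_i-\gamma E_i$, the matrix $T(-\gamma,\beta_2)T(-\gamma,\beta_1)$ satisfies
\[
\det=\beta_1\beta_2,\qquad1-\tr+\det=-\gamma(2+\gamma+\beta_1+\beta_2).
\]
The last expression changes sign from negative to positive at
\[
\gamma_*=\frac{2+A_1+A_2}{E_1+E_2-1}\le\frac{13/6}{2.9+E_2}<0.75.
\]
At $\gamma=\gamma_*$ we have $\gamma_*E_2\le0.38$, so $-0.38\le\beta_2\le1/12$. Hence
\[
|\det|=|\beta_2|(2+\gamma_*+\beta_2)\le0.38\cdot2.37<1,\qquad1+\tr+\det=2(1+\det)>0.
\]
Choose $\gamma_0\in(\gamma_*,1)$ close to $\gamma_*$. Then this matrix has spectral radius below one.

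\emph{Step 5: the remaining directions.} Fix $p^{\rm s}=e$. The map does not depend on $\norm s$. To first order, the components of $s^{\rm s}$ orthogonal to $e$ are multiplied by $A_i$, and $|A_i|<1$. Together with Steps 3 and 4, this shows that all multipliers of the periodic orbit within $\{p^{\rm s}=e\}$ lie in the open unit disc. Rotations of $e$ commute with the map. The union $\cA$ of these orbits over all unit $e$ is therefore compact and asymptotically stable.
\end{proof}

\begin{theorem}[Traps for the plain algorithm]
\label{thm:trap}
Let Assumption~\ref{ass:main} hold, and take $\gamma_0$ from Proposition~\ref{prop:four}. For each $n_0\ge1$ there is $\eta>0$ such that a saddle is a trap whenever its relative spectrum consists of $n_0$ eigenvalues in $(0,\eta)$, one eigenvalue within $\eta$ of $1$, and one within $\eta$ of $-\gamma_0$.

In particular, for all large $L$ and all small $\tau>0$, the point $(0,0,-1)$ is a trap for
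\begin{equation}
\boxed{f(x_1,x_2)=\max\bigl\{L\bigl(\tfrac12x_1^2+\gamma_0\psi(x_2)\bigr),\,-2\bigr\}.}
\label{eq:example}
\end{equation}
\end{theorem}

\begin{proof}
Take a neighborhood $U$ of $\cA$ from Lemma~\ref{lem:inward}, with $H_\star s\ne0$ on $\overline U$. Let $\cU$ be the cone over $U$. As $H\to H_\star$, the map $G_H$, followed by normalization to the slice, tends to $G_{H_\star}$ uniformly on compact subsets of $\{H_\star s\ne0\}$. For small $\eta$, it follows that $G_H$ maps $\overline\cU\setminus\{0\}$ into $\cU$, and that the model orbit of $(e,a/4,0)$ enters $\cU$.

On $\overline U$, the slow block contributes at least $1/(2\eta)$ to $q$, while the negative contribution stays bounded. Thus $q>0$ for small $\eta$, and Lemma~\ref{lem:capture} applies.

For \eqref{eq:example}, Lemma~\ref{lem:family} gives the relative eigenvalues $\lambda_t,\Lambda,-\Lambda\gamma_0$. They tend to $0,1,-\gamma_0$ as $L\to\infty$ and $\tau\to0$.
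\end{proof}

\begin{remark}[Robustness]
The spectral condition is open, so these traps persist under $C^2$-small perturbations of the components and small changes of $\bar L$, $\delta$ and $\tau$. Moreover, $\chi=|\sin\theta|>0$ on $\cA$ and on the entering orbit. After shrinking the cone of starts, every step therefore has $s^Tb>0$. A test for negative curvature along the steps does not detect the saddle.
\end{remark}

\subsection{Traps within a constant factor of the threshold}

In \eqref{eq:example}, the ratio $\kappa$ has order $\tau^{-2}$. A different oscillation shows that the order $\vartheta$ in Theorem~\ref{thm:escape} is also correct for the plain algorithm.

\begin{theorem}[Traps with ratio $(3+o(1))\vartheta$]
\label{thm:three}
Let Assumption~\ref{ass:main} hold, and fix $\tau>0$ and $B>3$. For every sufficiently large $\vartheta$, there is an instance \eqref{eq:family} with $n=2$ and analytic components on which the plain algorithm has a trap with $\kappa\le B\vartheta$.
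\end{theorem}

\begin{proof}
Choose $\gamma_1\in(0,1)$ so small that
\begin{equation}
B(1-\gamma_1)>3+\gamma_1,\qquad\gamma_1B<1.
\label{eq:window}
\end{equation}
Put $K=B/\gamma_1>3$ and $D=\diag(1,-\gamma_1)$. Use $Q=\frac12x_1^2+\gamma_1\psi(x_2)$ and $L=\vartheta$, and choose $R$ so that $\lambda_t=\lambda:=1/(K\vartheta)$. Then $H=\diag(\lambda,\Lambda D)$, with $\Lambda\to1$ as $\vartheta\to\infty$. For large $\vartheta$ we have $\kappa=\Lambda B\vartheta\le B\vartheta$.

Write states in the slice as $p=(1,\lambda\hat p)$ and $s=(s^{\rm s},\lambda\hat s)$, with $\hat p,\hat s\in\R^2$ and $s^{\rm s}>0$. On compact sets of these coordinates, $u=(1,0,0)+O(\lambda)$ and $\mu=O(\vartheta^{-2})$. The vector $v$ is the unit vector along $(s^{\rm s},\Lambda D\hat s)$. Hence, as $\vartheta\to\infty$, the normalized map converges locally uniformly to
\begin{equation}
s^{\rm s}_{\rm new}=1,\qquad
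\hat s_{\rm new}=\hat p+\frac{KD\hat s}{\sqrt{(s^{\rm s})^2+\norm{D\hat s}^2}},\qquad
\hat p_{\rm new}=\hat p-D\hat s_{\rm new}.
\label{eq:limit}
\end{equation}
Let $K'=\sqrt{K^2-1}$. With $s^{\rm s}=1$ and $\hat p_2=\hat s_2=0$, the pair $(\hat p_1,\hat s_1)$ has the orbit
\[
(K',0)\mapsto(0,K')\mapsto(-K',K')\mapsto(-K',0).
\]
By symmetry, this orbit has period six. A restart from $\hat p=(K',0)$ lands on it. The Jacobian along the orbit is block triangular, and $s^{\rm s}$ contributes the multiplier zero.

In the first coordinate, the linearized momentum coefficient is $K(1+\hat s_1^2)^{-3/2}$. The half-period matrix is $T(1,K^{-2})^2T(1,K)$, with
\[
\det=K^{-3},\qquad\tr=-2K^{-1}+K^{-3}-K^{-4}.
\]
Its spectral radius is below one because $K>3$.

In the second coordinate, the coefficient is $-B(1+\hat s_1^2)^{-1/2}$. The half-period matrix is $T(-\gamma_1,-\gamma_1)^2T(-\gamma_1,-B)$, with
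\[
\det=-\gamma_1^2B,\qquad\tr=1+3\gamma_1+\gamma_1^2-\gamma_1B.
\]
By \eqref{eq:window}, $|\det|<1$ and
\[
1-\tr+\det=\gamma_1\bigl(B(1-\gamma_1)-3-\gamma_1\bigr)>0,\qquad
1+\tr+\det=(1+\gamma_1)(2+\gamma_1-\gamma_1B)>0.
\]

The orbit is therefore asymptotically stable for \eqref{eq:limit}. Take a neighborhood $U$ from Lemma~\ref{lem:inward}. For large $\vartheta$, the normalized map $G_H$ also sends $\overline U$ into $U$, and the restart above lands in $U$. On $\overline U$ we have $2q=\lambda^{-1}+O(\lambda^2)>0$. Apply Lemma~\ref{lem:capture} to the cone over $U$.
\end{proof}

\section{Random initialization and continuation}
\label{sec:random}

\begin{theorem}[Basins of density close to one]
\label{thm:random}
Let Assumption~\ref{ass:main} hold, and fix $\tau>0$ and $\epsilon\in(0,1)$. In some dimension $n$, there is an instance \eqref{eq:family} with analytic components on which the plain algorithm has a trap with
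\[
\boxed{\liminf_{r\downarrow0}\operatorname{dens}(r)\ge1-\epsilon.}
\]
\end{theorem}

\begin{proof}
Take $L=R\to\infty$, so that $\lambda:=\lambda_t\to0$ and $\Lambda\to1$. On $\R^N\times\R^2$, let
\[
Q(x_0,x_1,x_2)=\frac{\lambda}{2\Lambda}\norm{x_0}^2+\frac12x_1^2+\gamma_0\psi(x_2).
\]
Then $H=\diag(\lambda I_{N+1},\Lambda D)$ with $D=\diag(1,-\gamma_0)$. By rotational symmetry, the block $x_0$ stays on the line spanned by its initial value. On that line the iteration is the one for $N=1$. We may therefore use $\cA$ and $\cU$ from the proof of Theorem~\ref{thm:trap} with $n_0=2$, independently of $N$.

\emph{Orbits starting near the slow subspace.} Fix an integer $j\ge1$ and a compact set $Y\subset\{\mathbf y\in\R^2:\mathbf y_1\ne0\}$. Consider the model orbit of
\begin{equation}
p_0=(e,\lambda^{j+1/2}\mathbf y),\qquad\norm e=1,\quad\mathbf y\in Y.
\label{eq:start}
\end{equation}
We claim that for $0\le k\le j$ there are constants $\ell_k,\ell_k'>0$ such that, uniformly as $R\to\infty$,
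\[
d_k=\bigl((\ell_k+o(1))e,\ \lambda^{j-k+1/2}(\ell_k'D^k\mathbf y+o(1))\bigr),\qquad
p_{k+1}=\bigl((1+o(1))e,\ O(\lambda^{j-k+1/2})\bigr).
\]
This holds for $k=0$ because $d_0=p_0$. For $1\le k\le j$, the last two components of $s=d_{k-1}$ are $O(\lambda^{3/2})$. Thus $u$ and $v$ tend to $(e,0)$, and $\norm{Hs}=\lambda(\ell_{k-1}+o(1))$. For either of the last two eigenvalues $\nu$, formula \eqref{eq:beta} gives
\[
\beta_k=\frac{\nu+o(1)}{\lambda\,\ell_{k-1}(\vartheta+1)}.
\]
The claim follows from \eqref{eq:model} and \eqref{eq:mode}, with $\ell_k=1+\bar\mu$.

The last two components of $d_j$ have size $\lambda^{1/2}$, which is much larger than $\lambda$. In the next step, therefore, $u\to(e,0)$ and $v\to(0,\hat v)$, where $\hat v=D^{j+1}\mathbf y/\norm{D^{j+1}\mathbf y}$. The resulting state tends to
\[
\bigl((e,-aD\hat v),\ ((1+\bar\mu a^2)e,\,a\hat v)\bigr).
\]
Since $\gamma_0<1$, we have $\hat v\to(\operatorname{sign}\mathbf y_1,0)$ as $j\to\infty$, uniformly on $Y$. For large $j$, these limit states are thus close to the states \eqref{eq:entry}, and they form a compact subset of the domain of attraction of $\cA$. Fix such a $j$. By Lemma~\ref{lem:inward} and continuity in $H$, the model orbits of all starts \eqref{eq:start} enter $\cU$ once $R$ is large.

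\emph{Distribution of the starts.} A uniform point of the unit ball has the same direction law as a standard Gaussian vector $(\zeta_0,\zeta_1,\zeta_2,\zeta_t)\in\R^N\times\R^3$. After the change of coordinates of Section~\ref{sec:model} and normalization to the slice, the last two components of the corresponding $p_0$ are
\[
-\frac{\Lambda D(\zeta_1,\zeta_2)^T}{\lambda\sqrt{\norm{\zeta_0}^2+c\,\zeta_t^2}},\qquad
c=\frac{\delta+1/\omega}{L+\delta}.
\]
Here $c\le1$ for large $R$. Take $N=\lceil\lambda^{-2j-3}\rceil$. By the law of large numbers, the displayed vector equals $\lambda^{j+1/2}\mathbf y$ with $\mathbf y\to-D(\zeta_1,\zeta_2)^T$ in probability.

Now choose $Y$ so that its interior contains this limit with probability greater than $1-\epsilon$. Then choose $j$, and finally $R$. By Lemma~\ref{lem:capture}, with probability at least $1-\epsilon$ we have $z^\star+r\zeta\in\mathcal S$ for all small $r$. Fatou's lemma gives the result.
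\end{proof}

In \emph{warm-started continuation}, stage $j$ runs the plain algorithm on $\Phi_{\tau_j}$ from the output of stage $j-1$. It begins with a restart and stops at the first point $z^j=(x^j,t^j)$ with $\norm{\nabla\Phi_{\tau_j}(z^j)}\le\eps_j$. When $\tau_j,\eps_j\downarrow0$, accumulation points are Clarke stationary \cite[Theorem 8.2]{Zhao}. This conclusion cannot be strengthened to almost sure avoidance of strict saddles.

\begin{theorem}[Trapping under continuation]
\label{thm:cont}
Let Assumption~\ref{ass:main} hold. For every sufficiently small $\varsigma>0$, there are $L,\bar\tau>0$ and $\varsigma'\in(0,1)$ with the following property for problem \eqref{eq:example}. Suppose that
\[
\tau_j=\varsigma^j\tau_0,\qquad0<\tau_0\le\bar\tau,\qquad0<\eps_{j+1}\le\varsigma'\eps_j,
\]
and that $\eps_0$ is sufficiently small, depending on $\tau_0$. Then warm-started continuation yields $x^j\to0$ from a nonempty open set of starts. The origin is a nondegenerate strict saddle of $f$.
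\end{theorem}

\begin{proof}
\emph{The limiting dynamics.} Take $n_0=1$ in Proposition~\ref{prop:four}. Define a \emph{switch} as follows: multiply $p^{\rm s}$ by $\varsigma^2$, normalize to the slice, and perform a restart with $H_\star$. Up to signs, a switch sends each state of $\cA$ to a planar state $(0,\theta)$ with $\tan\theta\ge0.75a/\varsigma^2$.

As $\varsigma\to0$, we have $\theta\to\pi/2$. By \eqref{eq:planar}, the next state tends to the corner $(0,0)$ through positive angles, and the state after that tends to one of \eqref{eq:entry}. For small $\varsigma$, all switched states are therefore attracted to $\cA$, and $X>0$ along their orbits. Fix such a $\varsigma$.

These finitely many orbits, the model orbit of $(1,a/4,0)$, and $\cA$ form a compact set. It has a compact neighborhood $\cK$ on which $H_\star s\ne0$ and $s^{\rm s}p^{\rm s}>0$. Choose a small neighborhood $U$ as in Lemma~\ref{lem:inward}, and a small compact neighborhood $V$ of $(1,a/4,0)$ in $\{p^{\rm s}=1\}$. By continuity and stability, every orbit issued from a switch of $\overline U$, or from a restart at a point of $V$, stays in the interior of $\cK$. All these orbits lie in $U$ from a common time $k_0$ on.

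\emph{Transfer to the algorithm.} Use fixed coordinates in which $\diag((L+\delta)I_2,\delta+1)$ becomes the identity, with $t$ as the slow coordinate. Near $z^\star=(0,0,-1)$ the residuals are close to $\pm1$. Hence $P$ and $\nabla^2\Phi_\tau$ are continuous in $(z,\tau)$ down to $\tau=0$. Given $\eta>0$, we can choose $L$, then a ball $W$ around $z^\star$, and then $\bar\tau$, so that the hypotheses of Lemma~\ref{lem:consistency} hold on $W$ with $H=H_\star$ for all $\tau\le\bar\tau$. The mean-value theorem gives
\begin{equation}
\begin{aligned}
\partial_t\Phi_\tau&=\phi_\tau'(2+t)-\phi_\tau'(f_1-t)=(1+o(1))\,\tau^2\bigl(t+1-\tfrac12f_1\bigr),\\
\nabla_x\Phi_\tau&=(1+o(1))\nabla f_1,
\end{aligned}
\label{eq:grad}
\end{equation}
uniformly as $W$ and $\bar\tau$ shrink. Thus replacing $\tau$ by $\varsigma\tau$ and restarting is arbitrarily close to a switch.

Start with the normalized negative gradient in the interior of $V$. For small $\eta$, the normalized true states then remain in $\cK$ and end each stage in $U$, as long as two conditions hold: the iterates stay in $W$, and each stage has at least $k_0$ steps. We verify both along the iteration.

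\emph{The iterates stay in $W$.} Below, $c$ and $C$ denote positive constants independent of $\tau$ and $j$. Boundedness of the normalized gradient and \eqref{eq:grad} give $\norm x\le C\tau^2(|t+1|+\norm x^2)$. For small $\bar\tau$, it follows that
\begin{equation}
\norm x\le C\tau^2|t+1|,\qquad
c\,\tau^2|t+1|\le\norm{\nabla\Phi_\tau}\le C\tau^2|t+1|,
\label{eq:size}
\end{equation}
and that $\partial_t\Phi_\tau$ has the sign of $t+1$. Since $s^{\rm s}p^{\rm s}>0$ on $\cK$, each step multiplies $t+1$ by a factor in $[1-C\tau^2,\,1-c\tau^2]$. Iterates that start close enough to $z^\star$ therefore never leave $W$, and each stage terminates.

\emph{The stages are long enough.} The iterate preceding $z^j$ failed the stopping test, so $\tau_j^2|t^j+1|\ge c\,\eps_j$. For small $\bar\tau$, the first $k_0$ steps of the next stage reduce $|t+1|$ by at most one half. By \eqref{eq:size}, the gradient norm exceeds $\varsigma'\eps_j\ge\eps_{j+1}$ during these steps, for a suitable constant $\varsigma'$. Hence that stage has at least $k_0$ steps.

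For the first stage, take a small open ball of starts near $z^\star$ whose normalized negative gradients lie in the interior of $V$, and on which $|t+1|$ is bounded below. Such a ball exists because $\nabla^2\Phi_{\tau_0}(z^\star)$ is nonsingular. For small $\eps_0$, this stage also has at least $k_0$ steps. Finally, \eqref{eq:size} gives $\norm{x^j}\le C\eps_j\to0$.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass:main}, the first-order theory of \cite{Zhao} admits a limited second-order improvement: saddles with curvature ratio at most $\vartheta$ have basins of density zero. Over all restart schedules, this threshold is exact for the baseline branch and exact up to $2/\vartheta$ for the enhanced branch. Without restarts, it is correct up to a factor $3+o(1)$ as $\vartheta\to\infty$. No fixed $\vartheta\ge4$ gives saddle avoidance on all problems, and neither random initialization nor continuation restores it in general.

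Three questions remain open: the exact constant between $1$ and $3$ for the plain algorithm, the range $1<\vartheta<4$, and whether density zero in Theorem~\ref{thm:escape} can be replaced by measure zero.

\begin{thebibliography}{99}
\small
\bibitem{Bagirov} A.~M. Bagirov, A. Al Nuaimat and N. Sultanova, Hyperbolic smoothing function method for minimax problems, \emph{Optimization} 62 (2013), 759--782.
\bibitem{Dai} Y.-H. Dai, Convergence properties of the BFGS algorithm, \emph{SIAM J. Optim.} 13 (2002), 693--701.
\bibitem{DD} D. Davis and D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, \emph{Found. Comput. Math.} 22 (2022), 561--606.
\bibitem{Dixit} R. Dixit, M. G\"urb\"uzbalaban and W.~U. Bajwa, Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima, arXiv:2307.07030.
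\bibitem{Kapitza} P.~L. Kapitza, Dynamic stability of a pendulum with an oscillating point of suspension, \emph{Zh. Eksp. Teor. Fiz.} 21 (1951), 588--597.
\bibitem{Lee19} J.~D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.~I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, \emph{Math. Program.} 176 (2019), 311--337.
\bibitem{Lee16} J.~D. Lee, M. Simchowitz, M.~I. Jordan and B. Recht, Gradient descent converges to minimizers, arXiv:1602.04915.
\bibitem{MB25} A.-A. Mu\c{s}at and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.
\bibitem{MB26} A.-A. Mu\c{s}at and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.
\bibitem{NYF} Y. Narushima, H. Yabe and J.~A. Ford, A three-term conjugate gradient method with sufficient descent property for unconstrained optimization, \emph{SIAM J. Optim.} 21 (2011), 212--230.
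\bibitem{OW} M. O'Neill and S.~J. Wright, Behavior of accelerated gradient methods near critical points of nonconvex functions, \emph{Math. Program.} 176 (2019), 403--427.
\bibitem{Powell} M.~J.~D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in \emph{Numerical Analysis}, Lecture Notes in Math. 1066, Springer, 1984, 122--141.
\bibitem{SM} H. Schaeffer and S.~G. McCalla, Extending the step-size restriction for gradient descent to avoid strict saddle points, arXiv:1908.01753.
\bibitem{ZK} S.~K. Zavriev and F.~V. Kostyuk, Heavy-ball method in nonconvex optimization problems, \emph{Comput. Math. Model.} 4 (1993), 336--341.
\bibitem{ZZL} L. Zhang, W. Zhou and D. Li, Some descent three-term conjugate gradient methods and their global convergence, \emph{Optim. Methods Softw.} 22 (2007), 697--711.
\bibitem{Zhao} W. Zhao, Preconditioned three-term conjugate gradient framework for nonconvex finite minimax problems, arXiv:2609.13754.
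\end{thebibliography}

\end{document}
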